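# The Takeover Threshold of Longest-Chain Mining with Small Cost-Aware Miners at Fixed Difficulty

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much Hash power a selfish miner needs when honest miners form beliefs about his private chain and switch off whenever mining would lose money. We consider a longest-chain protocol with fixed difficulty and no network delay. The honest miners are infinitesimal, know the attacker's strategy, and all spend a fraction $\theta$ of the block reward per block found. We prove that the takeover threshold is exactly $(1-\theta)/(2-\theta)$ instead of $1/2$.

Above this threshold, one fixed strategy captures the entire ledger apart from a constant expected number of blocks. Paying for orphaned blocks does not prevent this, provided that each block earns at most one reward, the payment window is finite or miners discount, and rewards mature at a depth at least logarithmic in that horizon. Below the threshold, paying orphans within a long window keeps sufficiently patient miners profitable for an exponentially long time, against every withholding strategy and every way of disclosing information. With several non-colluding attackers, the threshold is reached when the largest has $1-\theta$ times the honest Hash power. Last, if a single attacker cannot hide his discoveries, the threshold rises to exactly $\sqrt{1-\theta}/(1+\sqrt{1-\theta})$.

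## I. Introduction

Proof-of-Work (PoW) consensus is secure when honest miners hold most of the Hash power [1]. A minority can earn more than its share by withholding blocks [2], [3], but it cannot exclude the honest miners from the ledger. This guarantee assumes that honest miners keep their machines running whatever they expect to earn.

Bai, Xu, Liu and Wang [4] studied multiple selfish miners. They pointed out that a miner facing a selfish rival has a partially observable decision problem: she must maintain a belief about a private chain, and this belief changes even while no block appears. Their strategic miner uses the belief to decide when to publish. Ordinary miners can use the same belief for a more basic decision, namely whether the next block is worth its electricity.

Mirkin et al. [5] showed that an attacker can halt Bitcoin by proving that he holds a hidden block. They noted that rewarding orphaned blocks defeats their attack, and left open whether similar attacks survive this remedy. The remedy looks convincing. If an orphan can be paid at any of the next $w$ heights, a block is certain to be lost only when the attacker leads by about $w$ blocks. A minority needs exponentially long to gain such a lead.

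In this paper, we ask three questions: *1) Does a long payment window protect cost-aware miners from every minority attacker? 2) How much adversarial Hash power can be tolerated when multiple attackers choose both what to withhold and what to disclose? 3) How much does it matter that the private chain is unobservable?*

The answer to the first question is negative. Let the attacker have Hash power $\alpha$ and the cost-aware miners $r=1-\alpha$. Suppose that these miners stop whenever the attacker's lead reaches some level. A block found at that level lowers the lead by one, and the attacker regains this step with probability about $\alpha/r$. The finder can afford a risk of only $1-\theta$. Thus stopping at a small lead is self-confirming when $\alpha>(1-\theta)r$. The difficulty is to exclude every more optimistic way for the miners to coordinate. Our attacker does so by announcing most of his discoveries and keeping a small random reserve secret.

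For the second question, the miners' beliefs can be manipulated by arbitrary messages, so there is no manageable state space. We track the posterior mean of an exponential function of the attackers' leads. Messages can only add martingale noise to this quantity, while an honest block divides it by nearly a fixed factor. The resulting bound matches the attack.

For the third question, the same two arguments apply with a visible lead and give a different exact threshold.

Our results are summarized below. They all assume fixed difficulty, no delay, and infinitesimal cost-aware miners who know the attackers' strategies. Exactness requires that all honest miners are cost-aware with a common cost $\theta$.

- **Takeover.** An attacker with $\alpha>(1-\theta)r$ obtains relative revenue 1, provided that nobody mines at an expected loss and any other attackers stay silent. This holds for every rule paying at most one reward per block, with a finite payment horizon $W$ and maturity depth at least $C\log(W+2)$. The strategy does not depend on the rule (Theorem 1).
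- **Defense.** If every non-colluding attacker has less than $(1-\theta)r$, a window of length $w$ keeps mining strictly profitable for $e^{\Omega(w)}$ blocks with high probability. The maturity depth must be at most $w$, and discounting over the window must be small (Theorem 2).
- **Observability.** For a single attacker whose discoveries are public, the boundary $\alpha/r=1-\theta$ becomes $(\alpha/r)^2=1-\theta$ (Theorem 3).

Section II describes the model. Sections III, IV and V answer the three questions. Section VI evaluates the thresholds, Section VII discusses related work, and Section VIII concludes.

## II. Mining Model

### A. System Description

There are $m\ge1$ attackers with Hash powers $\alpha=\alpha_1\ge\dots\ge\alpha_m>0$. We call the largest one *Bob*. The honest miners consist of *Henry*, who has power $h\ge0$ and always mines, and a continuum of *cost-aware miners* with total power $r>0$. Our main case is $h=0$. Put $R=h+r$ and normalize $R+\sum_i\alpha_i=1$. A running miner finds blocks at a Poisson rate equal to his Hash power. The difficulty is fixed and publication is instantaneous.

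The *public chain* is a longest chain of published blocks, with ties broken arbitrarily, possibly by the attackers. Honest miners extend its tip and publish at once. Hence successive honest blocks have strictly increasing heights. The *ledger* consists of the blocks that stay on the public chain from some time on.

Attackers may withhold, publish or discard blocks. They may randomize, use the entire past, and send arbitrary public messages. They are *non-colluding* in one sense only: an attacker extends either his own block or a block that has at some time been on the public chain. For $m=1$ this is no restriction, so colluding attackers are covered by treating them as one.

Let $\mathcal G_t$ be the complete history. Let $\mathcal F_t$ be the public history, which contains the honest discoveries, the publications and the messages. Both filtrations satisfy the usual conditions. The attackers' strategies are known, so beliefs are conditional distributions given $\mathcal F_t$.

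### B. Reward Rules

A reward rule has a *window* $w\in\{0,1,\dots,\infty\}$ and a *maturity depth* $k\ge1$. A block $B$ at height $n$ is *recorded* by itself, and by any block at a height in $[n,n+w]$ that refers to it. It earns at most one coin. It earns nothing until a block recording it lies on the public chain with at least $k$ blocks above it. Payments are irrevocable. Bitcoin has $w=0$, and uncle rewards have $w>0$.

Miners discount at rate $\rho\ge0$. We write $V_B$ for the payment of $B$, discounted to its discovery time. The *horizon* is $W=\min\{w,1/\rho\}$.

The *inclusive rule* pays the full coin as early as these conditions allow. Under it, each honest block refers to all honest blocks at the preceding $w$ heights. Thus an honest block at height $n$ is paid once any honest block at a height in $[n,n+w]$ is $k$ deep on the public chain.

### C. Definition

A *response* is an $\mathcal F$-predictable process $x_t\in[0,1]$, the fraction of cost-aware miners who are running. Let $T_j$ be the time of their $j$th discovery and $V_j$ its discounted payment.

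One unit of Hash power costs $\theta\in(0,1)$ per unit time. An infinitesimal miner has no other block at stake, so he compares $\theta$ with the expected value of the block he might find now.

**Definition 1** (Sustainable Response). A response is *sustainable* if, for every $j$,
$$\mathbb E[V_j\mid\mathcal F_{T_j-}]\ge\theta\quad\text{a.s. on }\{T_j<\infty\}.$$

This only requires that nobody mines at an expected loss. Every equilibrium among the cost-aware miners is sustainable.

Bitcoin's rule fails at once when $h=0$, by a two-block variant of the attack in [5]. Bob waits until he leads by two and announces it. He then publishes one block for each new one he finds, and overrides any honest block immediately. Such a block is worthless, so no sustainable response produces one, and any $\alpha>0$ takes over. The next two definitions ask whether a long horizon helps. Their constants may depend only on the Hash powers and $\theta$.

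**Definition 2** (Fragile). The system is *fragile* if there are attacker strategies and constants $q,C>0$ with the following property. For every rule and discount rate with $W<\infty$ and $k\ge C\log(W+2)$, and every sustainable response:

1. with probability at least $q$, no cost-aware miner ever finds a block;
2. the ledger is a.s. infinite, and the expected number of its blocks mined by anyone other than Bob is at most $1/q$.

In this case Bob's relative revenue is 1, so he cannot improve it by departing from his strategy.

**Definition 3** (Defensible). The system is *defensible* if there are constants $c,w_0>0$ with the following property. Take the inclusive rule with $w_0\le w<\infty$, $k\le w$ and $\rho\le c/w$, and any attacker strategies. Then there is an $\mathcal F$-stopping time $\sigma$ such that, under every response equal to 1 on $[0,\sigma]$:

1. $\mathbb E[V_j\mid\mathcal F_{T_j-}]>\theta$ a.s. on $\{T_j\le\sigma\}$, for every $j$;
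2. with probability at least $1-e^{-cw}$, the first $\lceil e^{cw}\rceil$ honest blocks are all found and paid in full before $\sigma$.

In this case mining until $\sigma$ is a strict best response when the others do so, whatever happens afterward. In particular, mining until $\sigma$ and then stopping is sustainable. Taking $k=w$ large and $\rho=0$ shows that a system cannot be both fragile and defensible.

## III. Takeover with a Partially Announced Lead

In this section, we prove the following result.

**Theorem 1.** *In the model of Section II, the system is fragile if $\alpha>h+(1-\theta)r$.*

### A. Mining and Release Procedure

All attackers except Bob stay silent and publish nothing. Bob fixes $\eta\in(0,\alpha)$ and runs a Poisson clock of rate $\eta$. A *step* is either an honest block or a tick of this clock.

The attack proceeds in rounds. Each round starts a private chain at the public tip. Its *lead* $\lambda$ is its height minus the height of the public chain. Bob announces all ticks and the start of each round. His blocks refer to no honest block.

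- *(Mining case)* Bob appends each block he finds to his private chain. Independently, with probability $1-\eta/\alpha$, he announces that he has found one. Otherwise he says nothing and counts it in his *reserve*.
- *(Holding case)* Suppose a step occurs while $\lambda\ge3$. At an honest block, Bob does nothing. At a tick, he publishes the prefix of his chain that is one block longer than the public chain. In both cases $\lambda$ falls by one.
- *(Ending case)* Suppose a step occurs while $\lambda\le2$. After this step, Bob publishes his chain if it is longer than the public chain, and discards it otherwise. A new round starts.

A tick permanently removes all honest blocks of the current round from the public chain. Once $\lambda\ge2$, the round can end only with Bob overriding all its honest blocks. A round that ends with $\lambda\le1$ ends at its first step. Therefore **each completed round leaves at most one honest block in the ledger**. A round that never ends has infinitely many ticks, so it adds infinitely many blocks to the ledger, all of them Bob's.

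### B. The Value of an Honest Block

We first solve a birth–death equation in which the cost-aware miners run only below a level $\ell_0$.

**Lemma 1.** *Let $\alpha'>h'>0$, and put $a=\alpha'/(h'+r)$, $b=h'/\alpha'$ and $p=(\alpha'-h')/r$. For an integer $\ell_0\ge3$, put $\beta_\ell=h'+r$ if $\ell<\ell_0$ and $\beta_\ell=h'$ otherwise. There is a decreasing function $U=U_{\ell_0}:\{1,2,\dots\}\to[0,1]$ with $U(1)=1$ and*
$$\alpha'[U(\ell)-U(\ell+1)]=\beta_\ell[U(\ell-1)-U(\ell)],\qquad \ell\ge2.\tag{1}$$
*As $\ell_0\to\infty$, the values $U_{\ell_0}(\ell_0-1)$ and $U_{\ell_0}(\ell_0-2)$ tend to $1-p$ and $1-ap$ if $a<1$. Both tend to $0$ if $a\ge1$.*

*Proof:* Let $d_\ell=a^{\ell_0-\ell}$ for $2\le\ell\le\ell_0$ and $d_\ell=b^{\ell-\ell_0}$ for $\ell\ge\ell_0$. Set $U(\ell)=\sum_{j>\ell}d_j/\sum_{j\ge2}d_j$. Since $\alpha'd_{\ell+1}=\beta_\ell d_\ell$, Eq. (1) holds. Moreover,
$$U(\ell_0-1)=\frac1{1+(1-b)(a+\dots+a^{\ell_0-2})},\qquad U(\ell_0-2)=\big(1+(1-b)a\big)U(\ell_0-1).\tag{2}$$
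For $a\ge1$ both values tend to 0. For $a<1$ the first tends to $(1-a)/(1-ab)=1-p$, and the second tends to $(1-a)+a(1-p)=1-ap$. ∎

The next lemma holds for every response. Define
$$g(z)=\mathbf 1_{\{z<w\}}(1+\rho)^{-z}.$$
This function is nonincreasing, and it tends to 0 because $W<\infty$.

**Lemma 2.** *Let an honest block $B$ be found at time $T$, when the lead just before it is $\lambda\ge3$. Given $\mathcal G_T$:*

1. *the expected discounted payment of $B$ during the current round, including its last step, is at most $(W+1)(1+\eta)^{-k}$;*
2. *the expected discounted payment of $B$ after this round is at most $g(\lambda-3)$.*

*Proof:* Let $n$ be the height of $B$. A payment during the round requires an honest block $B'$ at a height in $[n,n+w]$ to become $k$ deep. Such a block is found at or after $T$. Since a tick would remove it, the next $k$ steps after it must all be honest blocks. Each step is honest with conditional probability at most $R/(R+\eta)\le1/(1+\eta)$.

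There are at most $w+1$ possible blocks $B'$. Their expected number, discounted to $T$, is also at most $1+1/\rho$, because honest blocks arrive at rate at most 1. Summing over $B'$ proves the first claim.

If the round ends, Bob publishes a chain of height at least $n+\lambda-1$ with no honest block at height $n$ or above. All later rounds build on it. When $\lambda-3\ge w$, this chain covers the whole window of $B$, so no later payment occurs. In any case, the round lasts at least $\lambda-3$ more steps. Steps arrive at rate at most $R+\eta\le1$, so each wait contributes a conditional expected discount factor of at most $1/(1+\rho)$. This proves the second claim. ∎

### C. Proof of Theorem 1

Choose $\eta$ so small that $\alpha'=\alpha-\eta$ and $h'=h+\eta$ satisfy $\alpha'>h'+(1-\theta)r$. Then $1-p<\theta$. By Lemma 1 we can fix $\ell_0\ge3$ with
$$\varepsilon:=\tfrac13\big(\theta-U(\ell_0-1)\big)>0.$$
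Choose $C$ so that $k\ge C\log(W+2)$ implies $(W+1)(1+\eta)^{-k}\le\varepsilon$. None of these choices depends on the rule. Now fix a rule and a sustainable response.

Within a round, let $\ell$ be the number of announced discoveries minus the number of steps, and let $Z$ be the reserve. Then $\lambda=\ell+Z$. The round *closes* at the first step that occurs while $\ell\le2$, and it is *open* until then. A round cannot end before it closes. Its *age* is the time since it started.

While a round is open, every step has occurred with $\lambda\ge\ell\ge3$. Hence nothing public has depended on the reserve. By Poisson thinning, the reserve is a Poisson process of rate $\eta$, independent of the announcements, the ticks and the honest miners' randomness. Consequently, given the public history just before a discovery in an open round of age $y$, the reserve is Poisson with mean $\eta y$.

Consider the following statement.

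> $S(y)$: Almost surely, no cost-aware block is found when the round is open, its age exceeds $y$, and $\ell\ge\ell_0$.

All three conditions refer to the moment just before the discovery, so they are $\mathcal F_{T_j-}$-measurable. By Definition 1, such an event has probability zero if the conditional value of the block on it is below $\theta$.

**Old rounds.** Since $g$ tends to 0, there is $y_0$ such that $\mathbb E\,g(\mathrm{Poisson}(\eta y))\le\varepsilon$ for all $y\ge y_0$. When $\ell\ge\ell_0$, we have $\lambda-3\ge Z$. By Lemma 2, a block of the kind described in $S(y_0)$ has conditional value at most $2\varepsilon<\theta$. Thus $S(y_0)$ holds.

**Backward induction.** Assume $S(y)$. A counting process with a.s. no points in a predictable set has zero intensity there. Hence $x_t=0$ at almost every time when the round is open, older than $y$, and has $\ell\ge\ell_0$.

Consider a cost-aware block found in an open round, at an age in $(y-\varepsilon,y]$, with $\ell\ge\ell_0$. Afterward the round is still open and $\ell\ge\ell_0-1$. From then on, it closes exactly when $\ell$ reaches 1. Until then, $\ell$ increases at rate $\alpha'$ and decreases at rate $h'+rx_t$. By Eq. (1), the drift of $U(\ell)$ is
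$$(h'+rx_t-\beta_\ell)\,[U(\ell-1)-U(\ell)].$$
This is nonpositive when $\ell<\ell_0$. It is zero at almost every time when $\ell\ge\ell_0$ and the age exceeds $y$. In the remaining case it is at most 1, and that case occupies a time of at most $\varepsilon$. Since $U\ge0$ and $U(1)=1$, optional stopping gives
$$\Pr(\text{the round ever closes}\mid\mathcal G_{T_j})\le U(\ell_0-1)+\varepsilon.$$
A payment after the round requires the round to close. By Lemma 2, payments during the round contribute at most $\varepsilon$. The conditional value of the block is therefore at most $U(\ell_0-1)+2\varepsilon<\theta$. This proves $S(y-\varepsilon)$.

After finitely many repetitions we obtain $S(0)$. Thus the cost-aware miners are off whenever the round is open and $\ell\ge\ell_0$.

**Takeover.** Call a round *decisive* if Bob announces $\ell_0$ discoveries before its first step and $\ell$ never again falls below $\ell_0$. Announcements and steps have total rate at most $\alpha'+R+\eta\le1$, so the first requirement has probability at least $(\alpha')^{\ell_0}$. After that, $\ell$ is a random walk with rates $\alpha'$ and $h'$ for as long as $\ell\ge\ell_0$. It never falls below $\ell_0$ with probability $1-b$. Hence each round is decisive with conditional probability at least
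$$q=(\alpha')^{\ell_0}(1-b).$$

A decisive round never ends and contains no cost-aware block. Applied to the first round, this gives part 1 of Definition 2. The total number of rounds has mean at most $1/q$, so part 2 follows from Section III-A. ∎

## IV. Defense under Multiple Attackers

In this section, we prove a bound that holds for all attacker strategies and messages.

**Theorem 2.** *In the model of Section II, the system is defensible if $\alpha<(1-\theta)(h+r)$.*

### A. The Stopping Rule

We first analyze the system in which all honest miners run forever. Associate with attacker $i$ a counter $L_i$, initially 0. It increases by one at each of his discoveries. It decreases by one at each honest discovery, unless it is already 0.

If $H$ is the height of the public chain, then
$$\text{every block of attacker } i \text{ has height at most } H+L_i.\tag{3}$$
Indeed, the parent of his new block is his own or has height at most $H$. An honest block raises $H$ by one and lowers $L_i$ by at most one. A publication cannot lower $H$.

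Put
$$\kappa=\frac R\alpha>\frac1{1-\theta},\qquad Y_t=\sum_{i=1}^m\kappa^{L_i(t)}.$$
When $L_i\ge1$, the drift of $\kappa^{L_i}$ is $\kappa^{L_i}(\kappa-1)(\alpha_i-R/\kappa)\le0$. When $L_i=0$, it is $\alpha_i(\kappa-1)\le R$. Therefore
$$Y_t-mRt\ \text{ is a }\mathcal G\text{-supermartingale}.\tag{4}$$
At each honest discovery time $T$ we also have
$$Y_T\le Y_{T-}/\kappa+m.\tag{5}$$

Call an honest block an *anchor* if it never leaves the public chain.

**Lemma 3.** *Suppose that $\alpha<R$ and all honest miners run forever. There are $z>1$ and $C_1$, depending only on the Hash powers, with the following property. For any attacker strategies, and any honest block found at time $T$ and height $n$,*
$$\Pr(\text{no anchor has height in }[n,n+w]\mid\mathcal G_T)\le C_1z^{-w}Y_T.$$

The proof is given in the Appendix.

Let $M$ be the optional projection of $Y$ onto the public filtration. That is, $M_S=\mathbb E[Y_S\mid\mathcal F_S]$ on $\{S<\infty\}$ for each $\mathcal F$-stopping time $S$. The process $Y$ is right-continuous and has an integrable supremum on bounded intervals, so $M$ is right-continuous [8, Ch. VI]. Define
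$$K=z^{w/2},\qquad \sigma=\inf\{t:M_t\ge K\}.$$
Then $M_t<K$ for $t<\sigma$, and $M_\sigma\ge K$ when $\sigma<\infty$.

A response equal to 1 on $[0,\sigma]$ can be coupled with the system that runs forever, by using the same potential discoveries. The two histories agree through time $\sigma$. We will count only payments made before $\sigma$, so all estimates may be computed in the system that runs forever.

### B. Proof of Theorem 2

Fix $j$ and put $T=T_j$. Let $\Gamma\in\mathcal F_{T-}$ be a subset of $\{T\le\sigma\}$ with positive probability.

**The belief before the block.** There is an $\mathcal F$-predictable indicator $\psi$, supported on $(T_{j-1},T\wedge\sigma]$, with $\psi_T=\mathbf 1_\Gamma$. Here $T_0=0$. Cost-aware blocks have $\mathcal G$-intensity $r$, so
$$\mathbb E[Y_{T-};\Gamma]=r\,\mathbb E\!\int\psi_tY_t\,dt=r\,\mathbb E\!\int\psi_tM_t\,dt\le Kr\,\mathbb E\!\int\psi_t\,dt=K\Pr(\Gamma).\tag{6}$$
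By Eq. (5), it follows that $\mathbb E[Y_T\mid\Gamma]\le K/\kappa+m$.

**The risk that mining stops.** Let $u$ be the time of the $2w$th honest block after $T$. Then $\mathbb E[u-T\mid\mathcal G_T]=2w/R$. The event $\Gamma\cap\{\sigma\le u\}$ belongs to $\mathcal F_\sigma$. The definition of $M$, Eq. (4) and Fatou's lemma give
$$K\Pr(\sigma\le u\mid\Gamma)\le\mathbb E[Y_{\sigma\wedge u}\mid\Gamma]\le\frac K\kappa+m+2mw.\tag{7}$$

**The value of the block.** Let $n$ be its height. At time $u$, the public chain has height at least $n+2w\ge n+w+k$. If an anchor has height in $[n,n+w]$, then it is $k$ deep by time $u$, and the block has been paid. Discounting loses at most $\rho(u-T)$. Combining Eq. (7) with Lemma 3, we obtain
$$\mathbb E[V_j\mid\Gamma]\ge1-\frac1\kappa-\frac{m(2w+1)}K-C_1z^{-w}(K+m)-\frac{2\rho w}R.\tag{8}$$

Let $\Delta=1-1/\kappa-\theta>0$, and set $c=\min\{R\Delta/4,\ (\log z)/5\}$. If $\rho\le c/w$, the last term of Eq. (8) is at most $\Delta/2$. The two preceding terms tend to 0 as $w\to\infty$. Hence the right side exceeds $\theta$ for all large $w$, uniformly in $j$, $\Gamma$ and the attacker strategies. This proves part 1 of Definition 3.

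**The lifetime.** Let $S_i$ be the time of the $i$th honest block, and let $J=\lceil e^{cw}\rceil$. Eq. (4) gives $\mathbb E Y_{S_i}\le m(1+i)$. As in Eq. (7), it also gives
$$\Pr(\sigma\le S_{J+2w})\le m(1+J+2w)/K.$$
If $\sigma>S_{J+2w}$ and each of the first $J$ honest blocks has an anchor in its window, all these blocks are paid before $\sigma$. The probability that this fails is at most
$$\frac{m(1+J+2w)}K+C_1mz^{-w}J(J+1)=O(z^{-3w/10}).$$
For large $w$ this is below $z^{-w/5}\le e^{-cw}$, which proves part 2. ∎

For $h=0$, the conditions of Theorems 1 and 2 meet.

**Corollary 1.** *Let $h=0$. The system is fragile if $\max_i\alpha_i>(1-\theta)r$, and defensible if $\max_i\alpha_i<(1-\theta)r$. For $m$ equal non-colluding attackers, the threshold for each is*
$$\alpha^*=\frac{1-\theta}{1+m(1-\theta)}.$$
*For one unrestricted attacker, it is $(1-\theta)/(2-\theta)$.*

## V. Mining with a Fully Observable Lead

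In this section, every discovery by Bob becomes part of the public history at once. He may still withhold the block itself. This is the full-information benchmark corresponding to the MDP model of [4].

**Theorem 3.** *Let $m=1$ and $h=0$, and suppose that Bob's discoveries are public. The system is fragile if $(\alpha/r)^2>1-\theta$, and defensible if $(\alpha/r)^2<1-\theta$.*

*Proof:* First let $(\alpha/r)^2<1-\theta$, so that $\kappa=r/\alpha>1$. The counter $L_1$ is public, and hence $M=Y=\kappa^{L_1}$. Round $K$ up to a power of $\kappa$. Before $\sigma$ we then have $Y\le K/\kappa$, which improves Eq. (6) by a factor $\kappa$. The term $1/\kappa$ in Eq. (8) becomes $1/\kappa^2$. The rest of the proof of Theorem 2 applies with $\Delta=1-1/\kappa^2-\theta>0$.

Now let $(\alpha/r)^2>1-\theta$. Bob follows Section III-A but announces every discovery. Thus $\ell=\lambda$, $\alpha'=\alpha$ and $h'=\eta$. Lemma 2 is unchanged. Choose $\eta\in(0,\alpha)$ so small that
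$$ap=\frac{\alpha}{r+\eta}\cdot\frac{\alpha-\eta}{r}>1-\theta.$$
By Lemma 1, there are $\ell_1\ge3$ and $\varepsilon>0$ such that $U_{\ell+1}(\ell-1)\le\theta-2\varepsilon$ for all $\ell\ge\ell_1$. Choose $C$ as before.

By Lemma 2, a block found at lead $\ell$ is worth at most $\varepsilon+g(\ell-3)$. Hence a sustainable response is off at all sufficiently large leads.

Suppose that it is off at all leads above some $\ell\ge\ell_1$. A block found at lead $\ell$ lowers the lead to $\ell-1$. By Eq. (1), the function $U_{\ell+1}$ of the lead is then a supermartingale until the round ends, where the last step is counted as taking the lead to 1. The block is therefore worth at most $U_{\ell+1}(\ell-1)+\varepsilon<\theta$, so the response is also off at lead $\ell$.

By downward induction, the response is off at every lead of at least $\ell_1$. The takeover argument of Section III-C now applies with $q=(\alpha/(1+\eta))^{\ell_1}(1-b)$. ∎

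## VI. Evaluation

Table I evaluates Corollary 1 and Theorem 3. The value $\theta=0.68$ corresponds to the return of 1.47 per unit of electricity cost reported for Bitcoin in March 2020 [5].

**Table I.** Takeover threshold per attacker when $h=0$.

| Cost ratio $\theta$ | One attacker, visible discoveries | One attacker, hidden discoveries | Two equal attackers, hidden discoveries |
|---|---|---|---|
| 0.25 | 46.4% | 42.9% | 30.0% |
| 0.50 | 41.4% | 33.3% | 25.0% |
| 0.68 | 36.1% | 24.2% | 19.5% |
| 0.75 | 33.3% | 20.0% | 16.7% |
| 0.90 | 24.0% | 9.1% | 8.3% |

**Observation 1.** *With hidden discoveries and $h=0$, honest Hash power counts only in proportion to its profit margin.*

The quantity $(1-\theta)r$ is the honest miners' operating profit per unit time when all their blocks are paid. As $\theta\to0$, the single-attacker threshold tends to Nakamoto's $1/2$. As the margin vanishes, it tends to 0.

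For example, take $\alpha=0.25$, $r=\theta=0.75$ and $\eta=0.005$. Eq. (2) gives $U_4(3)\approx0.704<\theta$. An announced lead of four in an open round therefore stops all miners, however long the finite window is. Our constant $C$ is not optimized. In this example the proof requires a maturity depth of about $840+200\ln(W+1)$.

**Observation 2.** *An arbitrarily small secret reserve changes the threshold by a constant amount.*

With a visible lead, the miners can agree on a high stopping level. At the last level where they mine, a new block leaves Bob two steps from that level. He recovers both with probability about $(\alpha/r)^2$. With a secret reserve, mining at a fixed announced lead eventually becomes unprofitable through the passage of time alone. Just before that happens, a new block leaves Bob only one step from the stopping level.

## VII. Related Work

*Miners who always mine.* Eyal and Sirer [2] introduced selfish mining, and our release procedure is a variant of theirs. Sapirshtein et al. [3] optimized the attack, and Sakurai et al. [9] recently gave near-tight bounds on its threshold. Multiple attackers are studied analytically in [4], [10] and experimentally in [11], [12]. Mueller-Frank et al. [13] give a mining protocol that is an equilibrium when no miner has a majority. Our inclusive rule follows the idea of FruitChains [7], which achieves approximate fairness against any minority when honest miners keep mining. Our model rewards blocks rather than fruits.

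*Miners who can stop.* The closest work is BDoS [5]. It introduced the idea of discouraging miners by disclosing the existence of withheld blocks. It analyzes a one-block lead under Bitcoin's reward rule, and allows miners of positive size. Theorems 1 and 2 determine, for infinitesimal miners with a common cost, exactly when the remedy of paying orphans works.

Shibuya et al. [6] study basic selfish mining with free entry and difficulty adjustment. Their miners respond to long-run average profit, and collapse occurs above an initial attacker share of about 29% to 35%. Garratt and van Oordt [14] and Gans and Halaburda [15] study how costs affect the profitability of majority attacks. To our knowledge, no earlier work gives matching bounds over both reward rules and disclosure strategies.

*Techniques.* Our induction is related to contagion arguments in dynamic coordination games [16]. Treating disclosure as a martingale of beliefs is standard in Bayesian persuasion [17], and our stopping rule resembles those of quickest detection [18]. The anchors constructed in the Appendix are versions of the Nakamoto blocks of Dembo et al. [19]. The drift estimate there follows the method of [20].

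## VIII. Conclusion

We determined the takeover threshold of longest-chain mining when all honest miners are small, share a cost ratio $\theta$, and act on their beliefs about private chains. For one attacker it is $(1-\theta)/(2-\theta)$. Above it, a partially announced lead defeats every reward rule in our class with a finite horizon and sufficient maturity depth. Below it, a long payment window sustains mining for an exponentially long time against all strategies. We also obtained the threshold for non-colluding attackers and for a visible lead.

Several cases remain open. With committed power $h>0$, our two bounds differ by $\theta h$. We do not treat equality at the threshold or describe equilibrium play after $\sigma$. Difficulty adjustment, network delay, other fork-choice rules, and large pools willing to mine at a temporary loss lie outside the model.

## Appendix

We prove Lemma 3. Number the discoveries after $T$ by $1,2,\dots$. Independently, each is honest with probability $R$ and belongs to attacker $i$ with probability $\alpha_i$. Let $L(j)$ be the vector of counters after discovery $j$, and write $v=L(0)$.

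A *candidate* is an honest block found when all counters are 0. It *fails* when, counting only discoveries after it, some single attacker has made more discoveries than the honest miners.

### A. A Candidate That Never Fails Is an Anchor

Let $B$ be such a candidate, with height $n_B$. By Eq. (3), all earlier blocks have height below $n_B$. We show by induction over discoveries that every block other than $B$ and its descendants is lower than the public tip. This keeps $B$ on the public chain.

Suppose the claim has held so far. New honest blocks then descend from $B$. Consider a new block $B'$ of attacker $i$ that does not descend from $B$ and has height at least $n_B$. Its ancestors at heights $n_B$ and above were found after $B$ and have never been on the public chain. By non-collusion, they all belong to attacker $i$.

Let $A_i$ and $N$ count his discoveries and the honest discoveries since $B$. Since $B$ has not failed, the height of $B'$ is at most $n_B-1+A_i<n_B+N$. The public chain has height at least $n_B+N$. This completes the induction.

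### B. Waiting for a Candidate

Put $s=\sqrt\kappa$ and $\Phi(v)=\sum_i s^{v_i}$. Let $X_i$ be the random walk that increases at discoveries of attacker $i$ and decreases at honest discoveries. Its increment $\xi_i$ satisfies
$$\mathbb E s^{\xi_i}=1-(s-1)(R/s-\alpha_i)\le\mu:=1-\alpha(s-1)^2<1.\tag{9}$$
Allowing for the reflection at 0, one discovery takes $\Phi$ to a value with conditional mean at most $\mu\Phi+m$. Hence
$$\mathbb E\Phi(L(j))\le\mu^j\Phi(v)+D,\qquad D=\frac m{1-\mu}.$$

The set $Q=\{v:\Phi(v)\le4D\}$ is finite. Choose $n_0$ larger than every coordinate occurring in $Q$, with $\mu^{n_0}\le1/4$. From any state in $Q$, a run of $n_0$ honest discoveries contains a candidate. This run has probability $p_0=R^{n_0}$.

Let $\tau$ be the index of the first candidate. Put $\zeta=p_0/(2D)$ and $\Psi=1+\zeta\Phi$. Then
$$\mathbb E[\Psi(L(n_0));\tau>n_0]\le\begin{cases}1-p_0/2+\zeta\Phi(v)/4\le(1-p_0/2)\Psi(v),&v\in Q,\\[4pt] 1+\zeta\Phi(v)/2\le\dfrac{1+p_0}{1+2p_0}\Psi(v),&v\notin Q.\end{cases}$$
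Both factors are below 1. Iterating, and using $1\le\Psi\le2\Phi$, shows that $\Pr(\tau>jn_0)/\Phi(v)$ decays geometrically in $j$, uniformly in $v$. Thus there are $z_0>1$ and $C_0\ge1$ such that
$$\mathbb E z_0^\tau\le C_0\Phi(v)\quad\text{for all }v.\tag{10}$$

### C. Waiting for an Anchor

Start immediately after a candidate, and let $\varphi\le\infty$ be the number of discoveries until it fails. By Eq. (9), $\Pr(\varphi=j)\le m\mu^j$.

We also have $\Pr(\varphi<\infty)<1$. Indeed, each $s^{X_i}$ is a supermartingale. After an initial run of $d$ honest discoveries, the probability of ever failing is therefore at most $ms^{-d-1}$, which is below 1 for large $d$.

At a failure we have $\Phi\le ms^\varphi$. Let $\tau'$ be the further number of discoveries until the next candidate. For $\delta\in(0,1)$ and $z=z_0^\delta$, Eq. (10) and Jensen's inequality give
$$\pi:=\mathbb E[z^{\varphi+\tau'};\varphi<\infty]\le\mathbb E\big[(C_0m(z_0s)^\varphi)^\delta;\varphi<\infty\big].$$
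By the geometric bound on $\varphi$ and dominated convergence, the right side tends to $\Pr(\varphi<\infty)<1$ as $\delta\to0$. Fix $\delta$ so that $\pi<1$ and $z\le s$.

Examine the first candidate after $T$. Whenever the examined candidate fails, examine the first one after that failure. Each trial starts with all counters at 0, so a.s. some examined candidate never fails. Let $\nu$ be its index. The strong Markov property gives
$$\mathbb Ez^\nu\le\mathbb Ez^\tau\sum_{j\ge0}\pi^j\le\frac{C_0\Phi(v)}{1-\pi}.$$

By Part A, this candidate is an anchor, and its height exceeds $n$. By Eq. (3), no block existing at time $T$ is higher than $n+\max_iv_i$. Each discovery raises the greatest height by at most one, so the anchor has height at most $n+\max_iv_i+\nu$. Markov's inequality and the Cauchy–Schwarz inequality now give
$$\Pr\big(\nu+\max_iv_i>w\big)\le z^{-w}z^{\max_iv_i}\,\mathbb Ez^\nu\le\frac{C_0\Phi(v)^2}{1-\pi}z^{-w}\le\frac{mC_0}{1-\pi}z^{-w}Y_T.$$
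This proves Lemma 3 with $C_1=mC_0/(1-\pi)$. ∎
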